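# SELECTION OF VARIATIONAL EQUILIBRIA BY INEXACT PATH-FOLLOWING: CRITICAL TOLERANCES AND Γ-LIMITS OF THE NIKAIDO–ISODA FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [M. Hintermüller, T. Surowiec, and A. Kämmler, *SIAM J. Optim.*, 25 (2015), pp. 1826–1856], a game with a shared state constraint is approximated by penalized games, whose exact solutions select variational equilibria as the penalty parameter $\gamma$ grows. It is asked here how small the Nikaido–Isoda function $V(\cdot,\gamma)$ of the penalized game must be for this selection to persist. The setting is that of convex games with quadratic control costs, a pointwise state constraint with a Slater point, and the Moreau–Yosida penalty. At a nondegenerate contact set of codimension $k$, across which the states are twice differentiable, the critical tolerance is $\gamma^{-2/(k+2)}$. More precisely, for regular multipliers and under a linear independence condition, the Γ-limit of $\gamma^{2/(k+2)}V$ is an explicit Jensen gap of the players' multipliers. No monotonicity is needed. For a class of strongly monotone elliptic games, the case $k=0$ is extended to singular multipliers. For players with a common control operator and no control constraints, a two-sided error bound characterizes the admissible tolerances for arbitrary contact sets. A computable stopping rule is also derived.

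**Key words.** generalized Nash equilibrium problem, variational equilibrium, Nikaido–Isoda function, state constraints, path-following, Γ-convergence, error bounds

**AMS subject classifications.** 49J45, 49K20, 65K15, 90C33, 91A10

## 1. Introduction.

A generalized Nash equilibrium problem (GNEP) with a shared constraint often has a continuum of solutions, since each player may attach a different multiplier to the constraint. The variational equilibria are those with a common multiplier; see [6, 17]. They can be singled out by adding the same smooth penalty to every objective, an idea related to Nash's smoothing of the demand game [14]. For games governed by partial differential equations, this approach was developed in [10, 11].

Hintermüller, Surowiec, and Kämmler [11] steer the penalty parameter $\gamma$ with the Nikaido–Isoda function [15] of the penalized game. This function, $V(u,\gamma)$, is the sum of the gains that the players can obtain by unilateral deviations. Its zeros accumulate only at variational equilibria [11, Theorem 4.4]. Unilateral gains, however, vanish at every Nash equilibrium of the limiting game, variational or not. This raises the question studied here: *how small must $V(u,\gamma)$ be to distinguish variational equilibria from the others, and which equilibria are obtained at the critical tolerance?*

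For the Moreau–Yosida penalty and under Assumption 2.1 below, we give three answers.

- Suppose that the state touches the obstacle nondegenerately along a set of codimension $k$, and that the states are twice differentiable across this set. Then the tolerance $o(\gamma^{-s})$, $s=2/(k+2)$, selects variational equilibria. If the multipliers have densities $m_i\in L^{1+s}$ and a linear independence condition holds, then the Γ-limit of $\gamma^sV$ is the least value of
$$\int\frac{\kappa}{1+s}\Big(\sum_{i=1}^N m_i^{1+s}-N\bar m^{1+s}\Big)d\sigma .$$
Here $\bar m$ is the mean of the $m_i$, and $\kappa$ is an explicit curvature weight (Corollary 3.3).
- If the players have the same control operator and no control constraints, and the state constraint is not redundant, then we determine the radius of $\{V(\cdot,\gamma)\le\varepsilon\}$ up to constants. This gives a necessary and sufficient condition on the tolerance, whatever the contact set (Theorem 4.1).
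- For a class of strongly monotone elliptic games whose contact set has interior points, the formula for $k=0$ remains valid when the multipliers have a common singular part (Theorem 5.1).

Several earlier works are related. Notions of variational convergence for games, which ensure that equilibria converge to equilibria, are developed in [7, 9]. Equilibria of barrier or penalty games, exact or approximate, are related to approximate equilibria of constrained games in [12, 16]. Exact penalties are treated in [3], and an augmented Lagrangian method for variational equilibria in [13]. To our knowledge, neither a critical Nikaido–Isoda tolerance nor a rescaled limit of $V$ has been identified before. The sufficiency of $o(1/\gamma)$ is elementary, since the penalized gradients have Lipschitz constants of order $\gamma$. The exponent $2/(d+2)$ is known from estimates of the constraint violation for a single decision maker in dimension $d$; see [8].

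Section 2 contains the setting and two basic lemmas. The Γ-limit is computed in section 3. Section 4 provides the error bound and a stopping rule. In section 5, we treat singular multipliers and an explicit example.

## 2. Preliminary results.

**2.1. General problem setting.** We write $u=(u_i,u_{-i})$ and $t_\pm=\max(\pm t,0)$. The $L^p$-norm is $\|\cdot\|_p$, and $\mathcal N$ denotes the convex normal cone. Generic positive constants $c,C$ do not depend on $\gamma$. The following hypotheses are in force throughout.

*Assumption* 2.1.

1. $D\subset\mathbb R^d$ is compact, $dx$ is a finite Borel measure with support $D$, and $\psi\in X:=C(D)$. The measure of a set $E$ is written $|E|$.
2. $U_1,\dots,U_N$, $N\ge2$, are Hilbert spaces with closed convex subsets $U^i_{\rm ad}$. Their products are $U$ and $U_{\rm ad}$.
3. $Su=\sum_iS_iu_i$, where $S_i:U_i\to X$ is linear and compact.
4. $J_i^1:X\to\mathbb R$ is convex with a Lipschitz continuous derivative, and $\alpha_i>0$.
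5. There is $u^0\in U_{\rm ad}$ with $Su^0<\psi$ on $D$.

Player $i$ solves
$$\text{minimize }\ \mathcal J_i(u):=J_i^1(Su)+\tfrac{\alpha_i}2\|u_i\|^2\ \text{ over }u_i\in U^i_{\rm ad}\quad\text{s.t. } Su\le\psi .$$
We set
$$\mathcal C:=\{u\in U_{\rm ad}\mid Su\le\psi\},\qquad \mathcal A(u):=\{Su=\psi\},\qquad F_i(u):=S_i^*(J_i^1)'(Su)+\alpha_iu_i .$$
For $u\in\mathcal C$, the multiplier set of player $i$ is
$$\Lambda_i(u):=\{\mu\in X^*\mid\mu\ge0,\ \operatorname{supp}\mu\subset\mathcal A(u),\ -F_i(u)-S_i^*\mu\in\mathcal N_{U^i_{\rm ad}}(u_i)\}.$$
If all $\Lambda_i(u)$ are nonempty, then $u$ is a Nash equilibrium. They have a common element if and only if $u$ is a variational equilibrium, i.e., $\langle F(u),v-u\rangle\ge0$ for all $v\in\mathcal C$; cf. [11, Theorems 2.5, 3.7, and 3.9].

In the penalized game $(\mathrm P_\gamma)$, the state constraint is dropped and $\mathcal J_i$ is replaced by $\mathcal J_i^\gamma(u):=\mathcal J_i(u)+\gamma\beta(Su)$, where $\beta(y):=\frac12\|(y-\psi)_+\|_2^2$. The merit function of [11, section 4.3] is
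$$V(u,\gamma):=\sum_{i=1}^N\Big[\mathcal J_i^\gamma(u)-\min_{v_i\in U^i_{\rm ad}}\mathcal J_i^\gamma(v_i,u_{-i})\Big],\qquad u\in U_{\rm ad}.$$
With all points taken in $U_{\rm ad}$, we define
$$\underline V_s(\bar u):=\inf\Big\{\liminf_{n\to\infty}\gamma_n^sV(u^n,\gamma_n)\ \Big|\ \gamma_n\to\infty,\ u^n\rightharpoonup\bar u\Big\},$$
$$\overline V_s(\bar u):=\inf\Big\{\limsup_{\gamma\to\infty}\gamma^sV(\tilde u^\gamma,\gamma)\ \Big|\ \tilde u^\gamma\to\bar u\Big\}.$$
By a diagonal argument, the second infimum is attained and $\overline V_s$ is strongly lower semicontinuous. If the two values agree, we call their common value the Γ-limit of $\gamma^sV$ at $\bar u$.

*Example* 2.2 (cf. [11, Example 2.3]). Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded domain that is convex or $C^{1,1}$. Let $D=\overline\Omega$ carry the Lebesgue measure. For open sets $\Omega_i\subset\Omega$, we take the following data:

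- $U_i=L^2(\Omega_i)$ and $U^i_{\rm ad}=\{a_i\le u_i\le b_i\}$ with $a_i,b_i\in L^\infty(\Omega_i)$.
- $Su=\mathcal G\sum_i\chi_{\Omega_i}u_i$, where $\mathcal G$ is the inverse of $-\Delta$ with zero Dirichlet data.
- $J_i^1(y)=\frac12\int\eta_i(y-y_d^i)^2dx$ with $0\le\eta_i\in L^\infty(\Omega)$ and $y_d^i\in L^2(\Omega)$.

The operator $\mathcal G$ maps $L^2(\Omega)$ compactly into $X$ and maps $X^*$ into $L^2(\Omega)$. Moreover, $S_i^*\mu=(\mathcal G\mu)|_{\Omega_i}$.

**2.2. Estimates for the Nikaido–Isoda function.** For $0\le\rho\in L^2(D)$ and $w:=Su-\psi$, consider the Fenchel–Young gap
$$G_\gamma(u,\rho):=\int\Big(\frac\gamma2w_+^2+\frac{\rho^2}{2\gamma}-\rho w\Big)dx=\int\Big(\frac{(\rho-\gamma w_+)^2}{2\gamma}+\rho w_-\Big)dx.\tag{1}$$
Its integrand is nonnegative and vanishes where $\rho=\gamma w_+$. The next lemma follows from standard duality arguments. Bounds similar to (3) appear in [16, 18].

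LEMMA 2.3. *Let $u\in U_{\rm ad}$.*

(i) *Let $v_i$ be the best response to $u_{-i}$ in $(\mathrm P_\gamma)$, and define the* response multipliers *$\rho_i:=\gamma(S(v_i,u_{-i})-\psi)_+$. Then*
$$V(u,\gamma)\ge\sum_i\Big[G_\gamma(u,\rho_i)+\frac{\alpha_i}2\|u_i-v_i\|^2\Big].\tag{2}$$

(ii) *For arbitrary $0\le\rho_i\in L^2(D)$, $u'\in U_{\rm ad}$, and $\lambda_i\in\mathcal N_{U^i_{\rm ad}}(u_i')$ with $\langle\lambda_i,u_i-u_i'\rangle=0$,*
$$V(u,\gamma)\le\sum_i\Big[G_\gamma(u,\rho_i)+\frac1{2\alpha_i}\|F_i(u)+S_i^*\rho_i+\lambda_i\|^2\Big].\tag{3}$$

*Proof.* For any $v_i\in U^i_{\rm ad}$ and $\rho_i\ge0$, the gain $\mathcal J_i^\gamma(u)-\mathcal J_i^\gamma(v_i,u_{-i})$ equals
$$G_\gamma(u,\rho_i)-G_\gamma((v_i,u_{-i}),\rho_i)+\big[\mathcal J_i(u)-\mathcal J_i(v_i,u_{-i})+\langle S_i^*\rho_i,u_i-v_i\rangle\big].$$
In case (i), the second term vanishes, and
$$\langle F_i(v_i,u_{-i})+S_i^*\rho_i,v_i'-v_i\rangle\ge0\quad\forall v_i'\in U^i_{\rm ad}.\tag{4}$$
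By strong convexity, the bracket is then at least $\frac{\alpha_i}2\|u_i-v_i\|^2$.

In case (ii), we drop the second term. Since $\langle\lambda_i,u_i-v_i\rangle\ge0$, the bracket is at most $\langle F_i(u)+S_i^*\rho_i+\lambda_i,u_i-v_i\rangle-\frac{\alpha_i}2\|u_i-v_i\|^2$. Young's inequality gives (3). ∎

LEMMA 2.4. *Let $\gamma_n\to\infty$, $u^n\rightharpoonup\bar u$, and $V(u^n,\gamma_n)\to0$. Then $\bar u\in\mathcal C$. Let $\rho_i^n$ be the response multipliers, set $L_n:=1+\sum_i\|\rho_i^n\|_1$, and pass to a subsequence with $1/L_n\to\ell$ and $\rho_i^n/L_n\overset{*}{\rightharpoonup}\pi_i$.*

(i) *If $\ell=0$, then the measures $\pi_i$ are not all equal.*

(ii) *If $\ell>0$, then $\pi_i/\ell\in\Lambda_i(\bar u)$, and $u^n\to\bar u$ strongly along the subsequence.*

*Proof.* By (2), $v_i^n-u_i^n\to0$. Hence the states $y_i^n:=S(v_i^n,u_{-i}^n)$ converge uniformly to $\bar y:=S\bar u$. Insert $v_i'=u_i^0$ in (4), divide by $\gamma_n$, and sum over $i$. In the limit,
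$$\int(\bar y-\psi)_+(Su^0-\bar y)\,dx\ge0 .$$
Since $Su^0<\psi$, this forces $\bar y\le\psi$. It follows that every $\pi_i$ is supported in $\mathcal A(\bar u)$.

If $\ell=0$, then the $\pi_i$ have total mass one. Dividing (4) by $L_n$ gives $\langle\pi_i,S_i(u_i^0-\bar u_i)\rangle\ge0$. If the $\pi_i$ were equal, summation would yield $\langle\pi_1,Su^0-\psi\rangle\ge0$, which is impossible.

Let $\ell>0$. By (4), $v_i^n$ is the projection of $-\alpha_i^{-1}S_i^*((J_i^1)'(y_i^n)+\rho_i^n)$ onto $U^i_{\rm ad}$. These elements converge strongly because $S_i$ is compact. Passing to the limit proves (ii). ∎

## 3. The rescaled Nikaido–Isoda function.

**3.1. Contact geometry and the main result.**

DEFINITION 3.1. *A point $\bar u\in\mathcal C$ satisfies $(\mathrm H_k)$, $k\ge1$, if the following hold.*

1. *There are a compact set $M\subset D$ with a finite Borel measure $\sigma$, a closed ball $B\subset\mathbb R^k$ centered at $0$, and a homeomorphism of $M\times B$ onto a neighborhood of $\mathcal A(\bar u)$ in $D$. It maps $(\xi,0)$ to $\xi$ and $d\sigma(\xi)\,dz$ to $dx$.*
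2. *Let $C^{0,2}$ be the Banach space of functions whose $z$-derivatives of orders zero to two are continuous on $M\times B$. In the above coordinates, $\psi\in C^{0,2}$, and $S:U\to C^{0,2}$ is compact.*
3. *The gap $g:=\psi-S\bar u$ satisfies $\nabla_zg(\xi,0)=0$ on $M$, and $\nabla_z^2g$ is positive definite on $M\times B$.*

*We then set $H(\xi):=\nabla_z^2g(\xi,0)$. Every $\bar u\in\mathcal C$ is said to satisfy $(\mathrm H_0)$, with $M=D$, $\sigma=dx$, and $\det H=1$.*

For $k\ge1$ we have $g(\xi,z)\ge g(\xi,0)+c|z|^2$, so $\mathcal A(\bar u)\subset M$.

In Example 2.2, the states are harmonic away from the control regions. Thus $(\mathrm H_d)$ holds if $\psi\in C^2$ and the contact set consists of finitely many nondegenerate minima of $g$ outside $\bigcup_i\overline{\Omega_i}$. In that case $\sigma$ is the counting measure. Intermediate values of $k$ describe contact along curves and surfaces.

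Let $\omega_k$ be the volume of the unit ball of $\mathbb R^k$, with $\omega_0=1$. For $m\in[0,\infty)^N$ with mean $\bar m$, set
$$s:=\frac2{k+2},\qquad\kappa:=\frac12\Big(\frac{(k+2)\sqrt{\det H}}{\omega_k}\Big)^s,\qquad j_s(m):=\frac1{1+s}\Big(\sum_im_i^{1+s}-N\bar m^{1+s}\Big).\tag{5}$$
Given nonnegative measures on $M$ with Lebesgue decompositions $\mu_i=m_i\sigma+\mu_i^\perp$, define
$$\mathcal E_k(\mu):=\begin{cases}\int_M\kappa\,j_s(m)\,d\sigma&\text{if }\mu_1^\perp=\dots=\mu_N^\perp,\\+\infty&\text{otherwise,}\end{cases}$$
and let $\mathcal D_k(\bar u):=\inf\{\mathcal E_k(\mu)\mid\mu_i\in\Lambda_i(\bar u)\}$. In particular, $\mathcal E_0(\mu)=\frac12\sum_i\|\mu_i-\bar\mu\|_2^2$ measures the variance of the multipliers about their mean $\bar\mu$.

Let $\mathcal T$ be the linear space of all $h\in U$ such that $\bar u\pm th\in U_{\rm ad}$ for some $t>0$. Our linear independence condition reads
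$$\{(Sh)|_{\mathcal A(\bar u)}\mid h\in\mathcal T\}\ \text{ is dense in }L^{1+1/s}(\mathcal A(\bar u),\sigma).\tag{6}$$

THEOREM 3.2 (critical tolerance). *Let $\bar u\in\mathcal C$ satisfy $(\mathrm H_k)$, $k\ge0$.*

(i) *Suppose that $\gamma_n\to\infty$, $u^n\rightharpoonup\bar u$, and $\limsup\gamma_n^sV(u^n,\gamma_n)\le b<\infty$. Then $u^n\to\bar u$ strongly, the response multipliers are bounded in $L^1$, and there are $\mu_i\in\Lambda_i(\bar u)$ with $\mathcal E_k(\mu)\le b$. In particular, $\bar u$ is a Nash equilibrium, and it is variational if $b=0$.*

(ii) *Suppose that $m_i\sigma\in\Lambda_i(\bar u)$ with $m_i\in L^{1+s}(\sigma)$ for all $i$. Then $V(\bar u,\gamma)=O(\gamma^{-s})$. If (6) holds as well, then $\overline V_s(\bar u)\le\mathcal E_k(m\sigma)$.*

Since $(\mathrm H_0)$ is void, Lemma 2.4 and part (i) show that the tolerance $o(1/\gamma)$ always selects variational equilibria. The two parts together yield the following.

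COROLLARY 3.3 (Γ-limit). *Let $(\mathrm H_k)$ and (6) hold at $\bar u\in\mathcal C$. Suppose that every element of each $\Lambda_i(\bar u)$ has a density in $L^{1+s}(\sigma)$, which is automatic if $M$ is finite and $\sigma$ charges each of its points. Then*
$$\underline V_s(\bar u)=\overline V_s(\bar u)=\mathcal D_k(\bar u).$$
*Thus $\bar u$ is a limit of points with $V\le(b+o(1))\gamma^{-s}$ if and only if $\mathcal D_k(\bar u)\le b$.*

**3.2. The lower bound.** The convexity of $j_s$ used in the next proof goes back to Burbea and Rao [5].

LEMMA 3.4. *$\mathcal E_k$ is sequentially weak-$*$ lower semicontinuous and positively homogeneous of degree $1+s$. It vanishes exactly when $\mu_1=\dots=\mu_N$.*

*Proof.* For $m>0$ and $e\in\mathbb R^N$, the Cauchy–Schwarz inequality and the concavity of $t^{1-s}$ give
$$\Big(\sum_ie_i\Big)^2\le N\bar m^{1-s}\sum_im_i^{s-1}e_i^2 .$$
This says that $\nabla^2j_s$ is positive semidefinite. Extend $j_s$ by $+\infty$ outside the orthant. It is then convex and lower semicontinuous. Its recession function $j_s^\infty$ is zero on the nonnegative diagonal and $+\infty$ elsewhere.

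For every nonnegative, convex, lower semicontinuous $j$, the functional
$$\mu\mapsto\int j(m)\,d\sigma+\int j^\infty\Big(\frac{d\mu^\perp}{d|\mu^\perp|}\Big)d|\mu^\perp|$$
is sequentially weak-$*$ lower semicontinuous [1, Theorem 2.34]. We apply this with $j=j_s$ to the measures $\kappa^{1/(1+s)}\mu$. The remaining assertions follow from the definition and the strict convexity of $t^{1+s}$. ∎

The central estimate concerns a single fiber. It is uniform in the masses and in the position of the minimum of the gap, so it applies to sequences that converge arbitrarily slowly.

LEMMA 3.5. *Let $B\subset\mathbb R^k$, $k\ge1$, be a closed ball. Let $g\in C^2(B)$ satisfy $\nabla^2g\succeq H$ for a constant positive definite matrix $H$. If $0\le\rho_i\in L^2(B)$ has mass $m_i$, then*
$$\sum_i\int_B\Big(\frac\gamma2g_-^2+\frac{\rho_i^2}{2\gamma}+\rho_ig\Big)dz\ge\gamma^{-s}\kappa\,j_s(m).$$

*Proof.* Let $\Phi(t):=\frac\gamma2\int_B(t-g)_+^2dz$, and let $\Phi^*$ be its convex conjugate. For every $t$,
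$$\frac{\rho_i^2}{2\gamma}+\rho_ig\ge t\rho_i-\frac\gamma2(t-g)_+^2 .$$
Moreover, $\Phi(0)\ge-\Phi^*(\bar m)$. The left-hand side of the assertion is therefore at least $\sum_i\Phi^*(m_i)-N\Phi^*(\bar m)$. By Jensen's inequality and the continuity of $\Phi^*$ on $[0,\infty)$, it suffices to show that
$$(\Phi^*)''(r)\ge s\kappa\gamma^{-s}r^{s-1}\quad\forall r>0.\tag{7}$$

Choose $t$ with $\Phi'(t)=r$, and let $E:=\{g\le t\}$. This set is convex and contains the minimizer $z_0$ of $g$ over $B$. Since the level sets of $g$ are null sets, $(\Phi^*)''(r)=1/(\gamma|E|)$. The vector field $(t-g)(z-z_0)$ has nonnegative flux through $\partial E$. Hence
$$\frac{kr}\gamma\ge\int_E\nabla g\cdot(z-z_0)\,dz\ge\int_E(z-z_0)^\top H(z-z_0)\,dz\ge\frac{k(\det H)^{1/k}}{(k+2)\omega_k^{2/k}}|E|^{(k+2)/k}.$$
The second inequality uses $\nabla g(z_0)\cdot(z-z_0)\ge0$. The third holds because, among sets of given volume, the integral is smallest on a sublevel set of its integrand. Solving for $|E|$ gives (7). ∎

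*Proof of Theorem* 3.2(i). Starting from any subsequence, extract a further one as in Lemma 2.4.

Let $k\ge1$ and fix $\theta\in(0,1)$. We have $Su^n\to S\bar u$ in $C^{0,2}$. Hence there is a smaller concentric ball $B'$ such that $\nabla_z^2(\psi-Su^n)\succeq\theta H(\xi)$ on $M\times B'$ for large $n$. Outside this set, $g$ is bounded away from zero, so $\rho_i^n$ vanishes there for large $n$. Put $m_i^n(\xi):=\int_B\rho_i^n(\xi,z)\,dz$. By (2) and Lemma 3.5,
$$\gamma_n^sV(u^n,\gamma_n)\ge\theta^{ks/2}\,\mathcal E_k(m^n\sigma).\tag{8}$$
For $k=0$, inequality (8) holds with $m_i^n:=\rho_i^n$ by (1) and (2).

The measure $m_i^n\sigma$ is the image of $\rho_i^n\,dx$ under the projection onto $M$, and $\pi_i$ is carried by $M$. Therefore $m_i^n\sigma/L_n\overset{*}{\rightharpoonup}\pi_i$. If $\ell=0$, then (8) and Lemma 3.4 give $\mathcal E_k(\pi)=0$, contrary to Lemma 2.4(i). Thus $\ell>0$ and $\mu_i:=\pi_i/\ell\in\Lambda_i(\bar u)$. Letting $n\to\infty$ and then $\theta\to1$ in (8) yields $\mathcal E_k(\mu)\le b$.

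Since the initial subsequence was arbitrary, boundedness and strong convergence hold for the whole sequence. ∎

**3.3. The upper bound.** We spread each multiplier into a parabolic cap on every fiber.

*Proof of Theorem* 3.2(ii). Fix $h\in\mathcal T$, and set
$$\tilde u^\gamma:=\bar u+\gamma^{-s}h,\qquad\tau:=Sh,\qquad\lambda_i:=-F_i(\bar u)-S_i^*(m_i\sigma).$$
Then $\langle\lambda_i,h_i\rangle=0$, and $\tilde u^\gamma\in U_{\rm ad}$ for large $\gamma$.

Let $k\ge1$. Put $q_\xi(z):=\frac12z^\top H(\xi)z$ and $\phi_\xi(t):=\frac12\int_{\mathbb R^k}(t-q_\xi)_+^2dz$. Integration in polar coordinates gives
$$\phi_\xi'(t)=(t_+/\kappa)^{1/s},\qquad\phi_\xi^*(r)=\frac{\kappa r^{1+s}}{1+s}\quad(r\ge0).$$
With $t_i:=\kappa m_i^s$, define
$$\rho_i(\xi,z):=\gamma\big(\gamma^{-s}t_i(\xi)-q_\xi(z)\big)_+\quad\text{if }m_i(\xi)\le\delta\gamma,$$
and $\rho_i:=0$ elsewhere in $D$. Each cap is even in $z$, has mass $m_i(\xi)$, and is supported in $\{|z|^2\le C\gamma^{-s}m_i^s\}$. We fix $\delta>0$ so small that these supports lie in $B$. On the discarded fibers, $m_i\le(\delta\gamma)^{-s}m_i^{1+s}$. Taylor's formula therefore yields
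$$|\langle\rho_i-m_i\sigma,y\rangle|\le C\gamma^{-s}\|y\|_{C^{0,2}}\int m_i^{1+s}d\sigma .$$
Consequently,
$$\|F_i(\tilde u^\gamma)+S_i^*\rho_i+\lambda_i\|^2=O(\gamma^{-2s}).\tag{9}$$

For large $\gamma$, the integrand of $G_\gamma(\tilde u^\gamma,\rho_i)$ vanishes outside $M\times B$. Substitute $z=\gamma^{-s/2}\zeta$, and write $W:=\tau-\gamma^sg$ and $P_i:=\gamma^{s-1}\rho_i$. On the retained fibers, $P_i=(t_i-q_\xi(\zeta))_+$. Since $s(k+2)=2$,
$$\gamma^sG_\gamma(\tilde u^\gamma,\rho_i)=\iint\Big(\tfrac12W_+^2+\tfrac12P_i^2-P_iW\Big)d\zeta\,d\sigma .$$
We have $W\le C-c|\zeta|^2$. For $\sigma$-almost every $\xi\notin\mathcal A(\bar u)$, we have $P_i=0$ and $W\to-\infty$. For $\xi\in\mathcal A(\bar u)$, we have $|W|\le C(1+|\zeta|^2)$ and $W\to\tau(\xi)-q_\xi(\zeta)$.

The terms containing $P_i$ are thus dominated by $C(1+t_i)(t_i-q_\xi)_+$, whose integral is $C\int(1+t_i)m_i\,d\sigma<\infty$. On a retained fiber,
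$$\int\big(\tfrac12P_i^2+P_iq_\xi\big)d\zeta=t_im_i-\phi_\xi(t_i)=\phi_\xi^*(m_i).$$
Dominated convergence, (3), and (9) now give
$$\limsup_{\gamma\to\infty}\gamma^sV(\tilde u^\gamma,\gamma)\le\int_{\mathcal A(\bar u)}\Big(\sum_i\phi_\xi^*(m_i)+N\phi_\xi(\tau)-N\bar m\tau\Big)d\sigma.\tag{10}$$
For $k=0$, take $\rho_i:=m_i$ and $\phi_\xi(t):=\frac12t_+^2$. Then (9) is immediate, and (10) follows in the same way, without the variable $\zeta$.

The choice $h=0$ proves the first assertion. The right-hand side of (10) is continuous in $\tau\in L^{1+1/s}$ and equals $\mathcal E_k(m\sigma)$ at $\tau=\kappa\bar m^s$. Hence (6) yields the second assertion. ∎

## 4. Tolerances for arbitrary contact sets.

**4.1. A special case: A common control operator.** Suppose that $U^i_{\rm ad}=U_i=U_0$ and $S_i=S_0$ for all $i$. The objectives may differ, and $F$ need not be monotone. Set
$$\alpha:=\Big(\sum_i\alpha_i^{-1}\Big)^{-1},\qquad\theta_i:=\frac\alpha{\alpha_i},\qquad J(z):=\frac\alpha2\|z\|^2+\sum_i\theta_iJ_i^1(S_0z).$$
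Then $\sum_i\theta_iF_i(u)=J'(z)$ for the total control $z=\sum_iu_i$.

An equilibrium $u^\gamma$ of $(\mathrm P_\gamma)$ is characterized by
$$F_i(u^\gamma)+S_0^*\rho^\gamma=0\quad\forall i,\qquad\text{where }\rho^\gamma:=\gamma w_+^\gamma,\quad w^\gamma:=Su^\gamma-\psi .$$
Averaging with the weights $\theta_i$ shows that its total control $z^\gamma$ minimizes $J+\gamma\beta\circ S_0$. Conversely, this minimizer determines through the displayed equations controls $u_i^\gamma$ whose sum is $z^\gamma$. Thus $u^\gamma$ exists, is unique, and is bounded in $\gamma$. The same averaging shows that the variational equilibrium $\hat u$ is unique. By Theorem 3.2(i), $u^\gamma\to\hat u$.

Define
$$R(\gamma,\varepsilon):=\sup\big\{\|\nu\|_1\ \big|\ 0\le\nu\le\rho^\gamma,\ \|\nu\|_2^2\le\gamma\varepsilon\big\}.$$

THEOREM 4.1 (two-sided error bound). *In the setting of this subsection, suppose that the minimizer of $J$ violates the state constraint. Then there are $c,C>0$ such that, for all $\gamma\ge1$ and $\varepsilon\in(0,1]$,*
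$$cR(\gamma,\varepsilon)\le\sup\{\|u-u^\gamma\|\mid V(u,\gamma)\le\varepsilon\}\le CR(\gamma,\varepsilon).$$
*Moreover, let $\gamma_n\to\infty$ and $\varepsilon_n\in(0,1]$. Every sequence with $V(u^n,\gamma_n)\le\varepsilon_n$ converges to $\hat u$ if and only if*
$$\gamma_n\int\min\{(Su^{\gamma_n}-\psi)_+,\varepsilon_n\}\,dx\to0.\tag{11}$$

*Proof.* Let $z^0:=\sum_iu_i^0$ and $g^0:=\psi-S_0z^0\ge c$. For $0\le\nu\le\rho^\gamma$,
$$c\|\nu\|_1\le\langle\nu,S_0(z^\gamma-z^0)\rangle\le C\|S_0^*\nu\|.\tag{12}$$
Since $S_0^*\rho^\gamma=-J'(z^\gamma)$, this gives $\|\rho^\gamma\|_1\le C$, and hence $\|\rho^\gamma\|_2^2\le C\gamma$. We also have $\|\rho^\gamma\|_1\ge c$. Otherwise, along a sequence, $z^\gamma$ would tend to the minimizer of $J$ while $\|w_+^\gamma\|_1\to0$. Testing with $\nu=c\sqrt\varepsilon\rho^\gamma$ now shows that
$$\sqrt\varepsilon\le CR.\tag{13}$$

*Lower bound.* Let $\nu$ be admissible for $R$, and let $\delta:=1/\max_i\alpha_i$. Modify the data of two players by setting
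$$u_1:=u_1^\gamma-\delta S_0^*\nu,\quad u_2:=u_2^\gamma+\delta S_0^*\nu,\quad\rho_1:=\rho^\gamma+\delta\alpha_1\nu,\quad\rho_2:=\rho^\gamma-\delta\alpha_2\nu .$$
The other players keep $u_i^\gamma$ and $\rho^\gamma$. The state is unchanged, $\rho_i\ge0$, and $F_i(u)+S_0^*\rho_i=0$. By (3), $V(u,\gamma)\le\|\nu\|_2^2/\gamma\le\varepsilon$. By (12), $\|u-u^\gamma\|\ge c\|\nu\|_1$.

*Upper bound.* Let $V(u,\gamma)\le\varepsilon$. Denote the response multipliers by $\rho_i$, and put $\rho:=\sum_i\theta_i\rho_i$. By (2) and (4), the residuals $r_i:=F_i(u)+S_0^*\rho_i$ satisfy $\|r_i\|\le C\sqrt\varepsilon$. By convexity, $G_\gamma(u,\rho)\le\varepsilon$. Furthermore,
$$S_0^*(\rho-\rho^\gamma)=\sum_i\theta_ir_i-J'(z)+J'(z^\gamma).$$
Using (1) and $G_\gamma(u^\gamma,\rho^\gamma)=0$, we obtain
$$\begin{aligned}G_\gamma(u,\rho^\gamma)+G_\gamma(u^\gamma,\rho)&=G_\gamma(u,\rho)+\langle S_0^*(\rho-\rho^\gamma),z-z^\gamma\rangle\\&\le\varepsilon+C\sqrt\varepsilon\|z-z^\gamma\|-\alpha\|z-z^\gamma\|^2 .\end{aligned}$$
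It follows that
$$G_\gamma(u,\rho^\gamma)+G_\gamma(u^\gamma,\rho)+\|z-z^\gamma\|^2+\|S_0^*(\rho-\rho^\gamma)\|^2\le C\varepsilon.\tag{14}$$

By (1), both $\rho_i$ and $\rho^\gamma$ lie within $C\sqrt{\gamma\varepsilon}$ of $\gamma(Su-\psi)_+$ in $L^2$. A fixed positive multiple of $\nu_i:=(\rho^\gamma-\rho_i)_+$ is therefore admissible for $R$, so $\|\nu_i\|_1\le CR$. From (13) and (14),
$$\langle\rho-\rho^\gamma,g^0\rangle=\langle S_0^*(\rho-\rho^\gamma),z^\gamma-z^0\rangle+\langle\rho,w_-^\gamma\rangle+\langle\rho^\gamma-\rho,w_+^\gamma\rangle\le CR .$$
Since $\sum_i\theta_i|\rho_i-\rho^\gamma|=\rho-\rho^\gamma+2\sum_i\theta_i\nu_i$, we conclude that $\|\rho_i-\rho^\gamma\|_1\le CR$. The upper bound now follows from
$$\alpha_i(u_i-u_i^\gamma)=r_i-S_0^*\big((J_i^1)'(S_0z)-(J_i^1)'(S_0z^\gamma)+\rho_i-\rho^\gamma\big).$$

*Criterion* (11). Let $\nu^*:=\min(\rho^\gamma,\gamma\varepsilon)$. Since $\|\nu^*\|_2^2\le C\gamma\varepsilon$, we have $R\ge c\|\nu^*\|_1$. For $K\ge1$, every admissible $\nu$ satisfies $\nu\le K\nu^*+\nu^2/(K\gamma\varepsilon)$. Hence $R\le K\|\nu^*\|_1+1/K$. Thus $R(\gamma_n,\varepsilon_n)\to0$ is equivalent to (11). ∎

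**4.2. A stopping rule.** We return to Assumption 2.1 alone. A safe tolerance can be computed from the current state, namely
$$t(u,\gamma):=\max\{t\in(0,1]\mid\gamma t\,|\{Su>\psi-t\}|\le1\}.$$
The maximum exists by left continuity. It is at least $\min(1,1/(\gamma|D|))$, so any inner solver that drives $V$ to zero eventually passes the test below.

**Algorithm 1.** Inexact path-following.

*Input:* $\gamma_n\to\infty$ and $0<\delta_n\to0$. For $n=1,2,\dots$:

1. Run a solver for $(\mathrm P_{\gamma_n})$, starting from the previous iterate.
2. Accept $u^n\in U_{\rm ad}$ once $V(u^n,\gamma_n)\le\delta_n\,t(u^n,\gamma_n)$.

PROPOSITION 4.2. *Every weak accumulation point of the sequence $(u^n)$ is a strong accumulation point and a variational equilibrium.*

*Proof.* Let $w=Su^n-\psi$ and $t=t(u^n,\gamma_n)$. On $\{w>-t\}$, we use the Cauchy–Schwarz inequality. On the complement, we use $\rho_i^n\le\rho_i^nw_-/t$. By (1) and (2),
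$$\|\rho_i^n-\gamma_nw_+\|_1\le\sqrt{2\delta_n}+\delta_n .$$
The measures $\pi_i$ in Lemma 2.4 therefore coincide. Hence $\ell>0$, and $\pi_1/\ell$ is a common multiplier. ∎

Under $(\mathrm H_k)$, we have $|\{g<t\}|\le Ct^{k/2}$, and so $t(\bar u,\gamma)\ge c\gamma^{-s}$ for $\gamma\ge1$. In the situation of Theorem 3.2(ii), the ratio $V(\bar u,\gamma)/t(\bar u,\gamma)$ is thus bounded even if $\bar u$ is not variational. The requirement $\delta_n\to0$ therefore cannot be replaced by boundedness.

## 5. Applications.

**5.1. Elliptic GNEPs with singular multipliers.** When the contact set has interior points, the multiplier typically has a singular part on its boundary [4], and Theorem 3.2(ii) does not apply. We address this in the setting of Example 2.2.

Given $\bar u\in\mathcal C$, call an open ball $B\subset\mathcal A(\bar u)$ *regular* if the following hold:

- Each $\Omega_i$ contains $B$ or is disjoint from it, and $I:=\{i\mid B\subset\Omega_i\}$ is nonempty.
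- For $i\in I$, the control $\bar u_i$ is bounded away from $a_i$ and $b_i$ on $B$.
- With $\alpha:=(\sum_{i\in I}\alpha_i^{-1})^{-1}$ and $\theta_i:=\alpha/\alpha_i$, the distribution
$$f:=-\alpha\Delta^2\psi-\sum_{i\in I}\theta_i\eta_i(\psi-y_d^i)$$
belongs to $C^4(\overline B)$ and is positive on $\overline B$.

Let $\mathcal O$ be the union of the regular balls. Overlapping regular balls have the same $I$, so $f$ is well defined on $\mathcal O$.

THEOREM 5.1 (singular multipliers). *In Example 2.2, let $F$ be strongly monotone, as is the case if the $\eta_i$ coincide or the $\alpha_i$ are large. Let $\bar u\in\mathcal C$.*

(i) *Let $\mu_i\in\Lambda_i(\bar u)$, and suppose that the differences $\mu_i-\mu_j$ are $L^2$-functions vanishing outside a compact set $\Sigma\subset\mathcal O$. Then $\overline V_1(\bar u)\le\mathcal E_0(\mu)$.*

(ii) *Suppose that the sets $\Omega_i$ coincide, that $\bar u$ is bounded away from the control bounds, and that $|\mathcal A(\bar u)\setminus\mathcal O|=0$. Then $\underline V_1(\bar u)=\overline V_1(\bar u)=\mathcal D_0(\bar u)$.*

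We prepare the proof of (i). On a regular ball, $-\Delta\psi=\sum_{i\in I}\bar u_i$, and
$$\alpha_i\bar u_i=-\mathcal G\big(\eta_i(S\bar u-y_d^i)+\mu_i\big),\qquad i\in I .$$
Applying $\Delta$ gives $\sum_{i\in I}\theta_i\mu_i=f$ there. Let $\mu^0$ equal $f\,dx$ on $\mathcal O$ and $\mu_1$ elsewhere. Then $\nu_i:=\mu_i-\mu^0$ belongs to $L^2$ and vanishes outside $\Sigma$.

Consider the auxiliary game in which $\int\nu_iy\,dx$ is added to $J_i^1(y)$. It is strongly monotone, and $\bar u$ is its unique variational equilibrium, with multiplier $\mu^0$. Let $u^\gamma$ be the unique equilibrium of its penalized version, and put $y^\gamma:=Su^\gamma$ and $\rho^\gamma:=\gamma(y^\gamma-\psi)_+$. By Theorem 3.2(i), $u^\gamma\to\bar u$ and $\|\rho^\gamma\|_1\le C$ for large $\gamma$.

The next lemma shows that the singular part does not disturb the convergence of $\rho^\gamma$ inside $\mathcal O$. Its proof combines a local energy argument in the spirit of [2] with De Giorgi's iteration.

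LEMMA 5.2. *For every compact $\Sigma'\subset\mathcal O$,*
$$\|\gamma(y^\gamma-\psi)-f\|_{L^2(\Sigma')}=o(\gamma^{-1/2}),$$
*and $u_i^\gamma\to\bar u_i$ uniformly on $\Sigma'\cap\Omega_i$.*

*Proof.* The assertion is local. Let $B_r$ denote concentric balls such that $\overline B_{3r_0}$ lies in a regular ball $B$, and let $\gamma$ be large. Define
$$q_i:=\mathcal G\big(\eta_i(y^\gamma-S\bar u)+\rho^\gamma-\mu^0\big),\qquad Q:=\sum_{i\in I}\theta_iq_i-\frac{\alpha\Delta f}\gamma,\qquad E:=y^\gamma-\psi-\frac f\gamma .$$
Then $Q$ is bounded in $L^2(B)$, and $q_i-Q\to0$ uniformly on $B$. On $B$ we have $u_i^\gamma=\operatorname{Proj}_{[a_i,b_i]}(\bar u_i-q_i/\alpha_i)$ for $i\in I$, and
$$\Delta E=\sum_{i\in I}(\bar u_i-u_i^\gamma)-\frac{\Delta f}\gamma,\qquad-\Delta Q=\max(\gamma E,-f)+\sum_{i\in I}\theta_i\eta_iE+O(\gamma^{-1}).\tag{15}$$
The $O$-term is uniform on $B$.

At each point, with the differences $q_i-Q$ held fixed, the first right-hand side is a bounded nondecreasing function of $Q$. It equals $Q/\alpha$ for $|Q|\le c$. Put $e_1:=\min(Q^2,|Q|)$ and $e_2:=\min(\gamma E^2,|E|)$. Then
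$$Q\Delta E\ge ce_1,\qquad|\Delta E|^2\le Ce_1,\qquad-E\Delta Q\ge ce_2-C\gamma^{-3}.\tag{16}$$
For the last inequality, we used $f\ge c$. The term $O(|E|/\gamma)$ is absorbed directly where $\gamma|E|\ge1$, and by Young's inequality elsewhere.

Since $\Delta E$ is bounded and $E\to0$ uniformly, $E$ is bounded in $C^{1,1/2}(\overline B_{3r_0})$ and tends to zero in $C^1(\overline B_{3r_0})$.

Set $\mathcal I(r):=\gamma^{-3}+\int_{B_r}(e_1+e_2)\,dx$. For $r_0\le r<r'\le3r_0$, let $B':=B_{(r+r')/2}$. We integrate $Q\Delta E-E\Delta Q$ against a cutoff function that equals one on $B_r$ and is supported in $B'$. Green's formula and (16) give
$$\mathcal I(r)\le C_0\gamma^{-3}+\frac C{(r'-r)^2}\int_{B'}|Q|\,(|E|+|\nabla E|)\,dx.\tag{17}$$
In particular, $\mathcal I(2r_0)\to0$.

Now let $r'\le2r_0$ and $\delta:=\gamma^{-1}+\|E\|_{C^1(\overline B_{r'})}$. We may assume that $\delta\le1$ and $\mathcal I(r')\le1$. From $E^2\le\delta e_2$ we get
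$$\|E\|^2_{L^2(B_{r'})}\le\delta\,\mathcal I(r').\tag{18}$$
Interpolation between $L^2$ and $C^{1,1/2}$, together with $\gamma^{-3}\le\mathcal I(r')$, yields $\delta\le C\mathcal I(r')^{4\vartheta}$ for some $\vartheta=\vartheta(d)>0$. Integration by parts, (16), and (18) give
$$\|E\|^2_{H^1(B')}\le C\int_{B_{r'}}\Big(|E\Delta E|+\frac{E^2}{(r'-r)^2}\Big)dx\le\frac{C\delta^{1/2}\mathcal I(r')}{(r'-r)^2}.$$
In the integral in (17), the set $\{|Q|>1\}$ contributes at most $C\delta\mathcal I(r')$. Its complement contributes at most $C\mathcal I(r')^{1/2}\|E\|_{H^1(B')}$. Therefore
$$\mathcal I(r)\le C_0\gamma^{-3}+C(r'-r)^{-3}\mathcal I(r')^{1+\vartheta}.$$

Suppose that $\mathcal I(r_0)>2C_0\gamma^{-3}$. Then the first term can be absorbed, and the numbers $\mathcal I_j:=\mathcal I((1+2^{-j})r_0)$ satisfy $\mathcal I_{j+1}\le C8^j\mathcal I_j^{1+\vartheta}$. Since $\mathcal I_0$ is small for large $\gamma$, induction gives $\mathcal I_j\le8^{-j/\vartheta}\mathcal I_0$. This contradicts $\mathcal I_j\ge\gamma^{-3}$.

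Hence $\mathcal I(r_0)\le2C_0\gamma^{-3}$, and $E^2\le\delta e_2$ gives $\|\gamma E\|^2_{L^2(B_{r_0})}=o(1/\gamma)$. Moreover, $Q\to0$ in $L^1(B_{r_0})$, and $\Delta Q\to0$ in $L^2(B_{r_0})$ by (15). As $d\le3$, it follows that $Q\to0$ uniformly on $B_{r_0/2}$. The same holds for $q_i$, and thus for $u_i^\gamma-\bar u_i$. ∎

*Proof of Theorem* 5.1. (i) Fix $\varphi\in C_c^\infty(\mathcal O)$, and let $\Sigma':=\Sigma\cup\operatorname{supp}\varphi$. Define $h_i:=-\Delta\varphi/\sum_j\chi_{\Omega_j}$ on $\Omega_i$, so that $Sh=\varphi$. By Lemma 5.2, $u^\gamma\pm h/\gamma\in U_{\rm ad}$ for large $\gamma$. The normal vector
$$\lambda_i:=-F_i(u^\gamma)-S_i^*(\nu_i+\rho^\gamma)\in\mathcal N_{U^i_{\rm ad}}(u_i^\gamma)$$
is therefore orthogonal to $h_i$.

We apply (3) to the original game at $\tilde u^\gamma:=u^\gamma+h/\gamma$. We take $\rho_i:=f+\nu_i\ge0$ on $\Sigma'$ and $\rho_i:=\rho^\gamma$ elsewhere. By Lemma 5.2, the residual
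$$F_i(\tilde u^\gamma)-F_i(u^\gamma)+S_i^*\big(\chi_{\Sigma'}(f-\rho^\gamma)\big)$$
has norm $o(\gamma^{-1/2})$. The integrand of $G_\gamma(\tilde u^\gamma,\rho_i)$ vanishes outside $\Sigma'$, so (1) gives
$$\gamma G_\gamma(\tilde u^\gamma,\rho_i)\le\tfrac12\|f+\nu_i-\gamma(y^\gamma-\psi)-\varphi\|^2_{L^2(\Sigma')}\to\tfrac12\|\nu_i-\varphi\|_2^2 .$$
Letting $\varphi\to\frac1N\sum_i\nu_i$ in $L^2$ proves (i).

(ii) By Theorem 3.2(i), it suffices to show that $\overline V_1(\bar u)\le\mathcal E_0(\mu)$ whenever $\mu_i\in\Lambda_i(\bar u)$ and $\mathcal E_0(\mu)<\infty$. Form the weights $\theta_i$ with $I=\{1,\dots,N\}$, and put $\mu^0:=\sum_i\theta_i\mu_i$ and $\nu_i:=\mu_i-\mu^0\in L^2$. For compact sets $\Sigma_l\uparrow\mathcal O$, define
$$u_i^l:=\bar u_i+\alpha_i^{-1}S_i^*\big((1-\chi_{\Sigma_l})\nu_i\big),\qquad\mu_i^l:=\mu^0+\chi_{\Sigma_l}\nu_i\ge0 .$$
Since $\sum_i\nu_i/\alpha_i=0$, we have $Su^l=S\bar u$. Since $\nu_i$ vanishes almost everywhere outside $\mathcal O$, we have $u^l\to\bar u$ uniformly. For large $l$, it follows that $\mu_i^l\in\Lambda_i(u^l)$ and that $u^l$ has the same regular balls as $\bar u$. By (i),
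$$\overline V_1(u^l)\le\mathcal E_0(\mu^l)\le\mathcal E_0(\mu).$$
The lower semicontinuity of $\overline V_1$ completes the proof. ∎

*Remark* 5.3. Let $F$ be strongly monotone, and let $\hat u$ be the variational equilibrium, with multiplier $\hat\mu$. Suppose that $\hat u$ has a regular ball $B$ with $1,2\in I$. Let $\varphi\in C_c^\infty(B)$ be nonzero and small in $C^2$. Replacing $(\hat u_1,\hat u_2)$ by $(\hat u_1+\varphi,\hat u_2-\varphi)$ gives a nonvariational Nash equilibrium, at which these two players have the multipliers $\hat\mu+\alpha_1\Delta\varphi$ and $\hat\mu-\alpha_2\Delta\varphi$. By Theorem 5.1(i), for every $b>0$ the tolerance $b/\gamma$ admits an infinite-dimensional family of nonvariational limits.

**5.2. A game with one contact point.** In Example 2.2, let $\Omega$ be the unit ball, and let the $\Omega_i$ be annuli centered at the origin and contained in $\{|x|>1/2\}$. Take $\eta_i=0$, $\alpha_i=1$, $\psi(x)=8|x|^2-1$, and large constant control bounds. The players thus share the cost of lowering the state at the origin to $-1$.

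Let $p:=\mathcal G\delta_0$ be the Green function with pole at the origin. For $m\in[0,\infty)^N$ with $\sum_im_i\|p\|^2_{L^2(\Omega_i)}=1$, set $u_i(m):=-m_ip|_{\Omega_i}$. The state is nonpositive. On $\{|x|<1/2\}$ it is radial and harmonic, and hence equal to its value $-1$ at the origin. Consequently,
$$\mathcal A(u(m))=\{0\},\qquad H=16\,\mathrm{Id},\qquad\Lambda_i(u(m))=\{m_i\delta_0\}.$$
The point $2u(m)$ is a Slater point, and the direction $h=u(m)$ verifies (6). With $s=2/(d+2)$, Corollary 3.3 yields
$$\underline V_s(u(m))=\overline V_s(u(m))=\frac12\Big(\frac{(d+2)4^d}{\omega_d}\Big)^sj_s(m).$$

The critical tolerances in dimensions one, two, and three are thus $\gamma^{-2/3}$, $\gamma^{-1/2}$, and $\gamma^{-2/5}$. A tolerance of smaller order admits only one point of this simplex of Nash equilibria as a limit, namely the variational equilibrium $m_1=\dots=m_N$. A tolerance of larger order admits every point of the simplex.

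In particular, a fixed bound on $V$, which motivates the parameter update in [11], does not by itself keep a point near the path as $\gamma\to\infty$. The convergence theorem of [11] is unaffected, since it concerns exact solutions of the penalized games.
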